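\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}
\title{Merging variables with resampling: the best worst-case running time and its exact price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Merging variables with resampling}
\institute{}
\maketitle

\begin{abstract}
Semenov's merging variable evolutionary algorithm, (1+1)-MVEA, changes one bit per mutation on average. It optimizes any pseudo-Boolean function of $n$ variables in expected time at most $r^r l^n$, where $r$ is the number of merged variables and $l$ is their largest size. We show that the best merging gives the worst-case time $((e+o(1))\ln n)^n$, whereas the best mutation operator with the same average gives exactly $n2^{n-1}$. For any $\theta\in(0,1)$ we then modify the mutation of (1+1)-MVEA, keeping its average, so that the expected time is at most $n2^{n-1}/(1-\theta)$. This improves the bound $O(n^{\kappa}2^n)$, $\kappa>1$, of the fast (1+1)-EA as well. Our main result is that on \emph{every} function the new algorithm is at most $e^{\gamma}/\theta$ times slower than the original one, where $\gamma$ is Euler's constant and times are measured from the worst initial point. When the original algorithm is the classical (1+1)-EA, we prove that no unbiased operator with the same average achieves an asymptotically better pair of guarantees, even in the constants.
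\end{abstract}

\section{Basic notions and methods}

Let $n\ge2$ and let $X=\{x_1,\ldots,x_n\}$ be a set of Boolean variables, whose assignments form the hypercube $\{0,1\}^n$. We write $d_H$ for the Hamming distance and $|\alpha|$ for the number of ones in $\alpha$. Our task is to maximize a non-constant pseudo-Boolean function $f:\{0,1\}^n\to\mathbb R$ given by an oracle.

A \emph{mutation operator} is a stochastic matrix $K$ on $\{0,1\}^n$. It defines a (1+1) evolutionary algorithm with the following iteration.
\begin{enumerate}
\item[] \textbf{Input}: the current point $\alpha$ (the parent) and $f(\alpha)$;
\item draw an offspring $\alpha'$ from the distribution $K(\alpha,\cdot)$;
\item if $f(\alpha')\ge f(\alpha)$, then $\alpha\leftarrow\alpha'$;
\item[] \textbf{Output}: $(\alpha,f(\alpha))$.
\end{enumerate}

\begin{definition}
Let $t_K(\alpha)$ be the expected number of iterations needed to reach a global maximum of $f$ from $\alpha$. The expected running time on $f$ and the worst-case running time are
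\[
E_K(f)=\max_\alpha t_K(\alpha),\qquad W(K)=\max_f E_K(f).
\]
\end{definition}

We call $K$ \emph{symmetric} if $K(\alpha,\beta)=K(\beta,\alpha)$, and \emph{unbiased} \cite{LW} if $K(\alpha,\beta)$ depends only on $d_H(\alpha,\beta)$. We call it a \emph{unit} operator if, for every parent, the expected number of changed bits is $1$. The classical (1+1)-EA uses the unbiased unit operator $B$, which flips the bits independently with probability $1/n$. Its worst-case running time is $n^n$ \cite{DJW}.

The Merging Variables Principle (MVP) of Semenov \cite{Sem} starts from a \emph{merging mapping}, that is, a surjection $\mu:X\to\{y_1,\ldots,y_r\}$ with $1\le r<n$. Put $X_j=\mu^{-1}(y_j)$, $l_j=|X_j|$ and $l=\max_j l_j$. The operator $B_\mu$ of (1+1)-MVEA selects each $X_j$ with probability $1/r$, and then flips each bit of a selected $X_j$ with probability $1/l_j$. All these choices are independent. This is a symmetric unit operator, and $B_\mu=B$ for $r=1$. The main theorem of \cite{Sem} (Theorem~2 there) states that
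\begin{equation}\label{old}
W(B_\mu)\le r^r l^n
\end{equation}
whenever all $l_j\ge2$.

Our goal is to lower \eqref{old} as far as a unit operator allows, without losing efficiency on any function. Section~\ref{sec:exact} finds the limit, which is $n2^{n-1}$. Section~\ref{sec:main} gives, for every $\mu$ and $\theta\in(0,1)$, a unit operator $K$ such that
\begin{equation}\label{new}
E_K(f)\le\min\left\{\frac{n2^{n-1}}{1-\theta},\ \frac{e^\gamma}{\theta}\,E_{B_\mu}(f)\right\}\qquad\text{for all }f,
\end{equation}
where $e^\gamma=1.781\ldots$\,. Section~\ref{sec:opt} shows that for $r=1$ this pair of bounds is asymptotically optimal among unbiased unit operators.

\section{The limits of MVP and of unit operators}\label{sec:exact}

The waiting time argument used in \cite{DJW,Sem} is in fact exact.

\begin{lemma}\label{lem:W}
For any operator, $W(K)=1/\min_{\alpha\ne\beta}K(\alpha,\beta)$.
\end{lemma}
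\begin{proof}
Let the minimum be $p=K(\alpha,\beta)$. From a non-optimal point, each iteration reaches a maximum with probability at least $p$, so $W(K)\le1/p$. Now let $f(\beta)=2$, $f(\alpha)=1$ and $f=0$ elsewhere. The algorithm can leave $\alpha$ only for $\beta$, so $t_K(\alpha)=1/p$. \qed
\end{proof}

We first determine how much can be gained by the choice of $\mu$ alone.

\begin{lemma}\label{lem:mvea}
For every merging mapping, $W(B_\mu)=r^r\prod_{j=1}^r l_j^{l_j}$. Moreover,
\[
\min_\mu W(B_\mu)=\bigl((e+o(1))\ln n\bigr)^n .
\]
\end{lemma}
\begin{proof}
If $l_j\ge2$, every pattern of flips in $X_j$ has probability at least $r^{-1}l_j^{-l_j}$, with equality when all bits are flipped. The same is true if $l_j=1$, because then $r\ge2$. The sets $X_j$ are treated independently, so Lemma~\ref{lem:W} gives the formula.

Put $s=n/r$. By the convexity of $x\ln x$,
\[
\frac1n\ln W(B_\mu)\ge\frac{\ln n}{s}+\ln s-\frac{\ln s}{s}.
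\]
For $s\le\sqrt{\ln n}$ the right side is at least $\sqrt{\ln n}$. For larger $s$ the last term is $o(1)$, and the sum of the first two is at least $1+\ln\ln n$. Conversely, take $r=\lfloor n/\ln n\rfloor$ and sizes $l_j$ that differ by at most one. Then $r^r\le e^n$ and $l=(1+o(1))\ln n$. \qed
\end{proof}

Thus \eqref{old} is an equality when all $l_j$ coincide, and any bound of the form $2^{O(n)}$ requires a different mutation. The operator $B_\mu$ preserves the first moment of the number of bits changed by $B$. The next theorem gives the best worst-case time when any prescribed number of moments is preserved.

\begin{theorem}\label{th:mom}
Let $1\le k\le n$. Consider the operators for which, from every parent, the number of changed bits has the same first $k$ moments as for $B$. The minimum of $W(K)$ over these operators equals
\[
n^k2^{n-k}.
\]
In particular, the minimum over unit operators is $n2^{n-1}$.
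\end{theorem}
\begin{proof}
Fix a parent $\alpha$ and let $\xi$ be the number of changed bits. By the moment condition and Lemma~\ref{lem:W},
\[
\binom nk n^{-k}=\mathrm E\binom{\xi}{k}\ge\frac1{W(K)}\sum_{\beta\ne\alpha}\binom{d_H(\alpha,\beta)}{k}=\frac{2^{n-k}}{W(K)}\binom nk .
\]
This is the lower bound. To attain it, put $a_s=n^{-s}\bigl(1-(2/n)^{k-s}\bigr)$ for $0\le s\le k$, put $a_s=0$ for $s>k$, and let
\[
\nu_i=\sum_{s=i}^n(-1)^{s-i}\binom{n-i}{s-i}a_s,\qquad 0\le i\le n .
\]
Since $0\le a_{s+1}\le a_s/n$, the absolute values of the terms do not increase. Hence $\nu_i\ge0$. By inclusion--exclusion, $\sum_{Z\supseteq S}\nu_{|Z|}=a_{|S|}$ for each $S\subseteq X$.

Give each $Z\subseteq X$ the weight $n^{-k}2^{k-n}+\nu_{|Z|}$. If $|S|=s\le k$, the supersets of $S$ have total weight $n^{-k}2^{k-s}+a_s=n^{-s}$. For $s=0$ this says that the weights form a probability distribution. Let $K$ flip a set $Z$ drawn from it. Then $\mathrm E\binom{\xi}{s}=\binom ns n^{-s}$ for all $s\le k$, which is the moment condition, and $W(K)\le n^k2^{n-k}$ by Lemma~\ref{lem:W}. \qed
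\end{proof}

\begin{example}
For $k=n$ we recover the value $n^n$. For $k=1$ the operator draws a uniform point with probability $2/n$ and otherwise does nothing. It needs $n2^{n-1}$ iterations on average even for $f(\alpha)=|\alpha|$. A good worst case is therefore of little use without a guarantee such as the second one in \eqref{new}.
\end{example}

\section{Combining MVP with uniform resampling}\label{sec:main}

Suppose that all of $X$ is merged into one variable, and that this variable receives a uniformly random value. We call this \emph{resampling}. Its operator is $U(\alpha,\beta)=2^{-n}$. Let $I$ be the identity operator. Fix $\mu$ and $\theta\in(0,1)$, put $\varepsilon=2(1-\theta)/n$, and mutate as follows.
\begin{enumerate}
\item[] \textbf{Input}: a point $\alpha\in\{0,1\}^n$;
\item choose $B_\mu$, $U$ or $I$ with probabilities $\theta$, $\varepsilon$ and $1-\theta-\varepsilon$, respectively;
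\item apply the chosen operator to $\alpha$, obtaining $\alpha'$;
\item[] \textbf{Output}: $(\alpha',f(\alpha'))$.
\end{enumerate}

\begin{definition}
We denote this operator by $K_{\mu,\theta}$ and call the corresponding algorithm (1+1)-MVEA with resampling.
\end{definition}

\begin{theorem}\label{th:main}
For all $n\ge2$, all $\mu$ and all $\theta\in(0,1)$, the operator $K=K_{\mu,\theta}$ is a unit operator and satisfies \eqref{new}.
\end{theorem}

The first bound in \eqref{new} is immediate from Lemma~\ref{lem:W}. The difficulty with the second is that an accepted uniform point can destroy all progress made so far, and on a plateau of $f$ this can happen repeatedly. We prove a comparison that holds for every symmetric operator and every resampling rate. It uses the functions
\[
\varphi(s)=\frac{1-e^{-s}}{s},\qquad G(u)=\exp\int_0^u\varphi(s)\,ds,\qquad V(u,z)=G(u)\,\frac{1-e^{-uz}}{u},
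\]
where $\varphi(0)=1$, $u>0$ and $0\le z\le1$. Put $M(u)=V(u,1)=\varphi(u)G(u)=G'(u)$.

\begin{lemma}\label{lem:V}
The function $V$ is nondecreasing in both arguments and concave in $z$. The function $G$ is convex, $M(u)\le e^\gamma$, and $M(u)\to e^\gamma$ as $u\to\infty$.
\end{lemma}
\begin{proof}
The claims about $z$ are clear, and $V(u,0)=0$. For $z>0$, the inequality $s/(e^s-1)\ge e^{-s}$ gives
\[
u\,\frac{\partial}{\partial u}\ln V(u,z)=\frac{uz}{e^{uz}-1}-e^{-u}\ge e^{-uz}-e^{-u}\ge0 .
\]
In particular, $G'=M$ is nondecreasing. Its limit follows from the classical identity $\int_0^u\varphi(s)\,ds=\ln u+\gamma+\int_u^\infty s^{-1}e^{-s}\,ds$. \qed
\end{proof}

\begin{lemma}\label{lem:cmp}
Let $Q$ be a symmetric operator with $T=E_Q(f)<\infty$. Let $\theta,\varepsilon>0$, $\theta+\varepsilon\le1$, and $K=\theta Q+\varepsilon U+(1-\theta-\varepsilon)I$. Then
\[
E_K(f)\le\frac T\theta\,M\!\left(\frac{\varepsilon T}{\theta}\right)\le\frac{e^\gamma}{\theta}\,T .
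\]
\end{lemma}
\begin{proof}
Let $L_0,\ldots,L_m$ be the level sets of $f$ in decreasing order of value, and let $S_i=L_0\cup\dots\cup L_i$. Put
\[
h=\frac{t_Q}{T},\quad g=\frac{\theta\,t_K}{T},\quad c=\frac{\varepsilon T}{\theta2^n},\quad u_i=c|S_i|,\quad \Gamma_i=1+c\sum_{\beta\in S_i}g(\beta).
\]
Here $0\le h\le1$, the function $g$ is finite by Lemma~\ref{lem:W}, and both vanish on $L_0$. For a function $v$ and a point $\alpha\in L_i$ with $i\ge1$, define
\[
\Delta v(\alpha)=T\sum_{\beta\in S_i}Q(\alpha,\beta)\bigl(v(\alpha)-v(\beta)\bigr).
\]
Conditioning on the first iteration gives $\sum_{\beta\in S_i}K(\alpha,\beta)(t_K(\alpha)-t_K(\beta))=1$, and likewise for $Q$. In our notation these equations read
\begin{equation}\label{first}
\Delta h=1,\qquad \Delta g+u_ig=\Gamma_i\qquad\text{on }L_i,\ i\ge1 .
\end{equation}

For $u>0$ let $w_u(\alpha)=V(u,h(\alpha))$. By concavity,
\[
w_u(\alpha)-w_u(\beta)\ge G(u)e^{-uh(\alpha)}\bigl(h(\alpha)-h(\beta)\bigr).
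\]
Hence $\Delta w_u\ge G(u)e^{-uh}$. Since $uw_u=G(u)(1-e^{-uh})$, we get
\begin{equation}\label{super}
\Delta w_u+uw_u\ge G(u)\qquad\text{outside }L_0 .
\end{equation}

We show by induction on $i$ that
\begin{equation}\label{ind}
\Gamma_i\le G(u_i),\qquad g\le w_{u_i}\ \text{ on }S_i .
\end{equation}
For $i=0$ this holds because $\Gamma_0=1$ and $g=0$ on $S_0$. Let $i\ge1$. Write $b=u_{i-1}>0$, $u=u_i$ and $a=u-b$, and let $\bar g$ be the average of $g$ over $L_i$. Then $\Gamma_i=\Gamma_{i-1}+a\bar g$.

First we claim that $\bar g\le M(b)$. Put $v=g-w_b$. By \eqref{first}, \eqref{super} and the induction hypothesis, $v\le0$ on $S_{i-1}$ and
\begin{equation}\label{plateau}
\Delta v+bv+a(g-\bar g)\le\Gamma_{i-1}-G(b)\le0\qquad\text{on }L_i .
\end{equation}
Suppose that $\bar g>M(b)$. Since $w_b\le M(b)$, the set $P=\{\alpha\in L_i:v(\alpha)>0\}$ is not empty. Sum the three terms on the left of \eqref{plateau} over $P$.
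\begin{enumerate}[label=\alph*.]
\item In $\sum_P\Delta v$, the pairs with both points in $P$ cancel, because $Q$ is symmetric. Each remaining pair has $v(\alpha)>0\ge v(\beta)$. So this sum is nonnegative.
\item The sum $b\sum_Pv$ is positive.
\item We have $\sum_P(g-\bar g)=\sum_{L_i\setminus P}(\bar g-g)\ge0$, because $g\le w_b<\bar g$ on $L_i\setminus P$.
\end{enumerate}
This contradicts \eqref{plateau}, and the claim follows. The convexity of $G$ now gives
\[
\Gamma_i\le G(b)+aG'(b)\le G(u).
\]

Next put $v=g-w_u$. Since $w_u\ge w_b$, we again have $v\le0$ on $S_{i-1}$. On $L_i$ we have $\Delta v+uv\le\Gamma_i-G(u)\le0$. A positive maximum of $v$ over $S_i$ would be attained in $L_i$, and at that point $\Delta v+uv>0$. Thus $v\le0$ on $S_i$, which proves \eqref{ind}.

For $i=m$ we obtain $g\le M(u_m)=M(\varepsilon T/\theta)$ everywhere. Together with Lemma~\ref{lem:V}, this is the assertion. \qed
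\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
The expected number of changed bits is $\theta+\varepsilon n/2=1$. Every entry of $K_{\mu,\theta}$ is at least $\varepsilon2^{-n}$, so Lemma~\ref{lem:W} gives the first bound in \eqref{new}. The second is Lemma~\ref{lem:cmp} with $Q=B_\mu$. \qed
\end{proof}

\begin{example}
For $\theta=1/2$ we get $E_K(f)\le\min\{n2^n,\ 3.57\,E_{B_\mu}(f)\}$. With $r=1$, the new algorithm inherits, up to the factor $3.57$, every upper bound on the expected running time of (1+1)-EA that holds for all initial points. One such bound is $O(n\log n)$ for linear functions \cite{DJW,Witt}. At the same time, its worst case is within a factor $2$ of the best possible for a unit operator.
\end{example}

\section{Optimality of the obtained bounds}\label{sec:opt}

One might hope to avoid the factor $e^\gamma$ by a better choice of the distribution of the number of flipped bits. In this section we show that this is impossible.

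\begin{definition}
The slowdown of an operator $K$ is $R(K)=\max_f E_K(f)/E_B(f)$.
\end{definition}

We need the long paths of Horn, Goldberg and Deb \cite{HGD} and Rudolph \cite{Rud}. We recall the proof for completeness.

\begin{lemma}\label{lem:path}
For every $k\ge1$ there is a sequence $\pi_0,\pi_1,\ldots$ of at least $2^k$ points of $\{0,1\}^{k^2}$ such that $\pi_0$ is the zero vector and
\[
\min\{|s-t|,k\}\le d_H(\pi_s,\pi_t)\le|s-t|\qquad\text{for all }s,t .
\]
\end{lemma}
\begin{proof}
Start from the one-point sequence in dimension $0$ and repeat the following step $k$ times. Given a sequence with last point $\pi$, list its points with the prefix $0^k$. Then list the bridge points $1^i0^{k-i}\pi$ for $0<i<k$, and then the old points in reverse order with the prefix $1^k$. The number of points at least doubles, and consecutive points are adjacent.

The lower bound on distances is inherited within each copy. It is clear for points of different copies and for two bridge points. Finally, take a bridge point and a point of a copy, lying $a$ and $b$ steps from the image of $\pi$ in that copy. Their distance is at least $a+\min\{b,k\}\ge\min\{a+b,k\}$. \qed
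\end{proof}

\begin{theorem}\label{th:opt}
Let $K=K_n$ be unbiased unit operators with $W(K)\le2^{n+o(\sqrt n)}$. Then, as $n\to\infty$,
\begin{equation}\label{trade}
\frac{n2^{n-1}}{W(K)}+\frac{e^\gamma}{R(K)}\le1+o(1).
\end{equation}
\end{theorem}

The proof uses a function with several distant regions, each containing a long path to a maximum. The operator $B$ follows a single path. An operator with a good worst case cannot avoid jumping to better regions, and after each jump it has to start a path again.

\begin{proof}
Write $W=W(K)$, and let $p_j$ be the probability that $K$ changes exactly $j$ bits. Since $K$ is unbiased,
\begin{equation}\label{unb}
K(\alpha,\beta)\le\binom ns^{-1}\qquad\text{whenever }s\le d_H(\alpha,\beta)\le n-s .
\end{equation}
By Theorem~\ref{th:mom} and a diagonal argument, every subsequence has a further subsequence on which $n2^{n-1}/W\to1-\theta$ for some $\theta\in[0,1]$, and each $p_j$ tends to a limit $p_j^*$. It suffices to prove that $\limsup e^\gamma/R(K)\le\theta$ along such a subsequence. Below, $n$ is sufficiently large.

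\smallskip\noindent\emph{Step 1: a move that $K$ makes slowly.}
For each fixed $J$, Lemma~\ref{lem:W} gives
\[
1\ge\sum_{j\le J}jp_j+\frac1W\sum_{j>J}j\binom nj .
\]
The last term tends to $1-\theta$, so $\sum_{j\ge1}jp_j^*\le\theta$. Since $\sum_{j\ge1}j/(e\,j!)=1$, there is $j\ge1$ with $p_j^*\le\theta/(e\,j!)$. Fix this $j$. The operator $B$ produces a given point at distance $j$ with probability $q=n^{-j}(1-1/n)^{n-j}$, and $K$ produces it with probability
\begin{equation}\label{slow}
p_j\binom nj^{-1}\le(\theta+o(1))\,q .
\end{equation}

\smallskip\noindent\emph{Step 2: the function.}
Fix constants $\eta>\theta$ and $\delta>0$, and an integer $m\ge4$. Put
\[
d=\lceil\log_2(n^{j+2}W/2^n)\rceil,\qquad k=\lfloor\sqrt n/2\rfloor,\qquad n'=n-md .
\]
Then $2^d\ge n^{j+2}$, $2^d\ge W/2^n$, $d=o(k)$ and $k^2\le n'/2$. Write points as $(y,z)$ with $y\in\{0,1\}^{md}$ and $z\in\{0,1\}^{n'}$. Split the positions of $y$ into $m$ blocks of length $d$, and let $c_i$ be the indicator vector of block $i$. The \emph{regions} are the sets $A_i=\{(y,z):y=c_i\}$, $1\le i\le m$.

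To move from $A_i$ to another region $A_{i'}$, a mutation must change exactly $2d$ prescribed positions among the first $md$. Under $K$, the probability $\rho$ of this event does not depend on $i$, $i'$ or the parent. By Lemma~\ref{lem:W} and unbiasedness,
\[
2^{-(m+1)d}\le\frac{2^{n'}}{W}\le\rho\le\binom{md}{2d}^{-1}\le4^{-d}.
\]
Put $D=\lceil\delta/\rho\rceil$ and $\Lambda=\lceil\eta qD\rceil$. Then
\begin{equation}\label{sizes}
\rho D\to\delta,\qquad \Lambda=\Omega(n^{j+4}),\qquad \Lambda\le D=O(2^{(m+1)d})=2^{o(k)} .
\end{equation}
In particular, $j\Lambda<2^k$.

Pad the points of Lemma~\ref{lem:path} with zeros to length $n'$. Let $\sigma=(\sigma_1,\ldots,\sigma_m)$ be permutations of these $n'$ positions. The \emph{path} in $A_i$ consists of the points
\[
\omega_{i,t}=(c_i,\sigma_i(\pi_{jt})),\qquad 0\le t\le\Lambda .
\]
With $C=n+\Lambda+1$, define
\[
F_\sigma(\alpha)=\begin{cases}
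iC+t,&\alpha=\omega_{i,t},\\
iC-|z|,&\alpha=(c_i,z)\text{ is not on a path},\\
-d_H(\alpha,\omega_{1,0}),&\alpha\text{ is in no region}.
\end{cases}
\]
All points of $A_{i+1}$ are better than all points of $A_i$, and the points outside the regions are the worst. Let $f_\sigma$ be obtained from $F_\sigma$ by raising the value at each \emph{end} $\omega_{i,\Lambda}$ to $(m+1)C$. The ends are the global maxima of $f_\sigma$.

\smallskip\noindent\emph{Step 3: the running time of $B$.}
Every point off the paths has a strictly better neighbor, which $B$ produces with probability at least $1/(en)$. So a region is entered in expected time at most $en^2$. From any point of a region, the expected time until a maximum is found or the region changes is at most
\[
S=en^2+\Lambda/q=(\eta+o(1))D .
\]
In one iteration the region changes with probability at most $mn^{-2d}$. By \eqref{sizes}, it changes before a maximum is found with probability at most $mn^{-2d}S=o(1)$. At most $m$ regions are visited. Hence, uniformly in $\sigma$,
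\begin{equation}\label{base}
E_B(f_\sigma)\le en^2+S+o(1)\cdot mS=(\eta+o(1))D .
\end{equation}

\smallskip\noindent\emph{Step 4: $K$ needs a long stay in one region.}
Choose $\sigma_1,\ldots,\sigma_m$ independently and uniformly. Run the algorithm with operator $K$ on $F_\sigma$, starting from $\omega_{1,0}$, which does not depend on $\sigma$. The number of the current region is a Markov chain that moves from $i$ to each $i'>i$ with probability $\rho$. Let $\zeta$ be the first time $t\ge D$ such that the region is the same at times $t-D,\ldots,t$. Then $\zeta\le mD$.

We claim that with probability $1-o(1)$ no end is produced in the first $\zeta$ iterations. Fix $i$, and let $\tau$ be the first iteration whose offspring is one of $\omega_{i,1},\ldots,\omega_{i,\Lambda}$. We show that each of the following events has probability $o(1)$.
\begin{enumerate}[label=\alph*.]
\item \emph{In the first $mD$ iterations, a parent outside $A_i$ produces a point of the path in $A_i$.}

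Such a parent lies in another region, so its distance from each point of the path is between $2d$ and $n-2d$. Also $\binom n{2d}\ge n^d$. By \eqref{unb} and \eqref{sizes}, the probability is at most $mD(\Lambda+1)n^{-d}=o(1)$.

\item \emph{We have $\tau\le mD$, and the offspring at iteration $\tau$ is $\omega_{i,t}$ with $t\ge k$.}

Replace $F_\sigma$ by $iC-|z|$ on all of $A_i$, and use the same random choices. The offspring are unchanged up to and including iteration $\tau$, and the new run is independent of $\sigma_i$. For $t\ge k$ we have $k\le|\pi_{jt}|\le n'/2$. So a fixed point equals $\omega_{i,t}$ with probability at most $\binom{n'}k^{-1}\le2^{-k}$. The probability of the event is at most $mD\Lambda2^{-k}=o(1)$.

\item \emph{The current point at time $\tau$ is $\omega_{i,t}$ with $t<k$, and it becomes $\omega_{i,\Lambda}$ within the next $D$ iterations.}

Once on the path, the current point can only move forward along it or leave $A_i$ forever. Let $\xi$ be the increase of the path index in one iteration, with $\xi=0$ on and after leaving $A_i$. Path points with index difference $s$ are at distance between $\min\{js,k\}$ and $n/4$, and at distance exactly $j$ if $s=1$. We use \eqref{slow} for $s=1$, and \eqref{unb} separately for $s=2$, for $3\le s<k$ and for $s\ge k$. Conditionally on $\sigma$ and the past,
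\[
\mathrm E\xi\le\mathrm E\xi^2\le(\theta+o(1))q+\frac4{\binom n{2j}}+\frac{k^3}{\binom n{3j}}+\frac{\Lambda^3}{2^k}=(\theta+o(1))q .
\]
Over $D$ iterations, the conditional means add up to at most $(\theta/\eta+o(1))\Lambda$. The deviations from them form a martingale with variance $O(\Lambda)$. The event requires a total increase of at least $\Lambda-k=(1-o(1))\Lambda$. Since $\theta<\eta$, Chebyshev's inequality bounds its probability by $O(1/\Lambda)$.
\end{enumerate}

Suppose that $\omega_{i,\Lambda}$ is produced at an iteration $t^*\le\zeta$, and that neither (a) nor (b) occurs. Then the offspring at iterations $\tau$ and $t^*$ have parents in $A_i$ and are accepted. The region is $A_i$ at all times from $\tau$ to $t^*$, so $t^*-\tau\le D$ by the definition of $\zeta$. Thus (c) occurs. A union bound over $i$ proves the claim.

The runs on $F_\sigma$ and $f_\sigma$ agree until an end is produced. Averaging over $\sigma$ and using $\zeta\le mD$, we find $\sigma$ with
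\begin{equation}\label{low}
E_K(f_\sigma)\ge\mathrm E\zeta-o(D).
\end{equation}

\smallskip\noindent\emph{Step 5: the expectation of $\zeta$.}
Let $Z_a$ be this expectation when the chain starts with $a$ regions above it, so that $\mathrm E\zeta=Z_{m-1}$ and $Z_0=D$. For $a\ge1$, the first change of region occurs after a geometric time with parameter $a\rho$, and the new region is uniform among the higher ones. Therefore
\[
Z_a=\bigl(1-(1-a\rho)^D\bigr)\left(\frac1{a\rho}+\frac1a\sum_{b=0}^{a-1}Z_b\right).
\]
Since $\rho\to0$ and $\rho D\to\delta$, induction on $a$ shows that $Z_a/D$ has a limit $\lambda_a$, and that
\[
\lambda_a=\varphi(a\delta)\Bigl(1+\delta\sum_{b=0}^{a-1}\lambda_b\Bigr)=\varphi(a\delta)\prod_{b=0}^{a-1}\bigl(1+\delta\varphi(b\delta)\bigr).
\]
By \eqref{base} and \eqref{low}, $\liminf R(K)\ge\lambda_{m-1}/\eta$ for every choice of $m$, $\delta$ and $\eta$.

Fix $u>0$, take $\delta=u/(m-1)$, and let $m\to\infty$. The logarithm of the product differs from a Riemann sum of $\varphi$ on $[0,u]$ by $O(m\delta^2)$, which tends to zero. So $\lambda_{m-1}\to\varphi(u)G(u)=M(u)$. Letting $u\to\infty$ gives $\liminf R(K)\ge e^\gamma/\eta$ by Lemma~\ref{lem:V}. Since $\eta>\theta$ was arbitrary, Theorem~\ref{th:opt} follows. \qed
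\end{proof}

\begin{corollary}
Fix $\theta\in(0,1)$. Among unbiased unit operators with $W(K)\le n2^{n-1}/(1-\theta)$, the least possible slowdown tends to $e^\gamma/\theta$ as $n\to\infty$. This limit is attained by $K_{\mu,\theta}$ with $r=1$.
\end{corollary}
\begin{proof}
For these operators the first term of \eqref{trade} is at least $1-\theta$, so $R(K)\ge e^\gamma/\theta-o(1)$. For $r=1$ the operator $K_{\mu,\theta}$ is unbiased, and Theorem~\ref{th:main} gives the matching upper bound. \qed
\end{proof}

In particular, $e^\gamma$ cannot be replaced by a smaller absolute constant in Theorem~\ref{th:main} or in Lemma~\ref{lem:cmp}.

\section{Related Work (briefly)}

The bound $n^n$ is due to Droste, Jansen and Wegener \cite{DJW}. We took MVP and the requirement of one changed bit on average from \cite{Sem}. The inequality $W(B_\mu)\le r^r\prod_j l_j^{l_j}$ is already contained in the proof of Theorem~2 there. Further variants of (1+1)-MVEA appear in \cite{SOA}. The lower bound $n2^{n-1}$ applies to any variant with a fixed unit operator, including one that draws an independent merging mapping at each iteration.

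The closest general upper bounds come from heavy-tailed mutation with exponent $\kappa>1$. Doerr, Le, Makhmara and Nguyen \cite{Fast} proved the bound $O(n^\kappa2^n)$ for the fast (1+1)-EA. For the operator of Friedrich, G\"obel, Quinzan and Wagner \cite{FGQW}, Lemma~\ref{lem:W} gives $W=\Theta(n^{\kappa-1/2}2^n)$.\footnote{Lemma~6 of the preprint \cite{FGQW} states a bound with $e^{n/e}$ in place of $2^n$. This cannot hold, since Lemma~\ref{lem:W} gives $W(K)\ge2^n-1$ for every operator.} Both operators change a bounded number of bits on average only when $\kappa>2$. If they are made into unit operators by adding idle steps, these bounds are of order at least $n^{3/2}2^n$ for every $\kappa$, compared with $n2^n$ in Theorem~\ref{th:main}. Heavy tails can also cause an exponential slowdown. Lengler \cite{Len} showed that flipping a power-law number of bits with $\kappa\in(1,2)$ takes exponential time on some monotone functions that (1+1)-EA optimizes efficiently. Doerr, Janett and Lengler \cite{DJL} analyzed general unbiased operators on linear functions. Our comparison covers all functions.

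Injecting uniform points is an old idea, known in genetic algorithms as random immigrants \cite{Gre}. Our contribution is the analysis of its cost. One could avoid the factor $e^\gamma$ by running a separate random search in parallel, but keeping its best point requires a second stored point, outside the (1+1) scheme. He, He and Dong \cite{HHD} showed that the asymptotic hitting time of a mixture of operators is at most that of its worst component. Lemma~\ref{lem:cmp} compares the mixture with $Q$ even when $Q$ is exponentially faster than $U$. The functions $G$ and $M$ were suggested by the waiting time for a long gap between records of independent samples. The connection of such gaps with Dickman's function is classical; see \cite{GMS} for background.

Theorem~\ref{th:mom} is related to the problem of maximizing the probability that $k$-wise independent bits are all equal to one \cite{BGP,PYY}. Its proof adapts the inclusion--exclusion construction used for small marginals in \cite[Theorem~2.2]{BEKK}, with the uniform distribution in place of the all-ones vector.

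\section{Conclusion}

We replaced the bound $r^rl^n$ by $n2^{n-1}/(1-\theta)$, which approaches the exact optimum for unit operators as $\theta\to0$. This required a change of the mutation, which Lemma~\ref{lem:mvea} shows to be necessary. On any individual function the change costs at most the factor $e^\gamma/\theta$. For unbiased unit operators compared with (1+1)-EA, this trade-off is asymptotically exact.

All running times above refer to the worst initial point. We leave open whether \eqref{trade} holds for operators that are not unbiased.

\begin{thebibliography}{99}

\bibitem{BGP} Benjamini, I., Gurel-Gurevich, O., Peled, R.: On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261 (2012)

\bibitem{BEKK} Berend, D., Ernst, P.A., Kontorovich, A., Kumar, R.: Exact expressions for the maximal probability that all $k$-wise independent bits are 1. arXiv:2407.18688 (2024)

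\bibitem{Fast} Doerr, B., Le, H.P., Makhmara, R., Nguyen, T.D.: Fast genetic algorithms. In: GECCO 2017. arXiv:1703.03334

\bibitem{DJL} Doerr, C., Janett, D.A., Lengler, J.: Tight runtime bounds for static unary unbiased evolutionary algorithms on linear functions. arXiv:2302.12338 (2023)

\bibitem{DJW} Droste, S., Jansen, T., Wegener, I.: On the analysis of the (1+1) evolutionary algorithm. Theor. Comput. Sci. \textbf{276}, 51--81 (2002)

\bibitem{FGQW} Friedrich, T., G\"obel, A., Quinzan, F., Wagner, M.: Evolutionary algorithms and submodular functions: benefits of heavy-tailed mutations. arXiv:1805.10902 (2018)

\bibitem{GMS} Godr\`eche, C., Majumdar, S.N., Schehr, G.: Record statistics of a strongly correlated time series: random walks and L\'evy flights. arXiv:1702.00586 (2017)

\bibitem{Gre} Grefenstette, J.J.: Genetic algorithms for changing environments. In: Parallel Problem Solving from Nature 2 (1992)

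\bibitem{HHD} He, J., He, F., Dong, H.: Pure strategy or mixed strategy? In: EvoCOP 2012. arXiv:1112.1517

\bibitem{HGD} Horn, J., Goldberg, D.E., Deb, K.: Long path problems. In: Parallel Problem Solving from Nature III (1994)

\bibitem{LW} Lehre, P.K., Witt, C.: Black-box search by unbiased variation. Algorithmica \textbf{64}, 623--642 (2012)

\bibitem{Len} Lengler, J.: A general dichotomy of evolutionary algorithms on monotone functions. arXiv:1803.09227 (2018)

\bibitem{PYY} Peled, R., Yadin, A., Yehudayoff, A.: The maximal probability that $k$-wise independent bits are all 1. arXiv:0801.0059

\bibitem{Rud} Rudolph, G.: How mutation and selection solve long-path problems in polynomial expected time. Evol. Comput. \textbf{4}(2), 195--205 (1996)

\bibitem{Sem} Semenov, A.A.: Merging variables: one technique of search in pseudo-Boolean optimization. In: MOTOR 2019. Revised version on arXiv, August 2019

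\bibitem{SOA} Semenov, A., Otpuschennikov, I., Antonov, K.: On some variants of the merging variables based (1+1)-evolutionary algorithm with application to MaxSAT problem. In: MOTOR 2021

\bibitem{Witt} Witt, C.: Tight bounds on the optimization time of the (1+1) EA on linear functions. arXiv:1108.4386 (2011)

\end{thebibliography}
\end{document}
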